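# Regularization of Monotone Variational Inequalities in Separable Reflexive Spaces: The Exact Range of Hypomonotone Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far approximating operators may depart from monotonicity if the Tikhonov-Browder method, with a suitable monotone regularizing operator, is to remain well defined in a separable reflexive Banach space. The operators are locally bounded, demiclosed and convex valued, and their defect of monotonicity is small relative to the regularization parameter. We construct a non-potential regularizing operator for which the regularized problems are solvable, and the method converges strongly, under ordinary hypomonotonicity in every such space. For larger defects we give a necessary and sufficient condition in terms of uniform Kadeč-Klee renormings. In particular, in separable infinite dimensional Hilbert space, errors which are Hölder continuous of order $\theta$ can be regularized if and only if $\theta\ge 1/3$.

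Mathematics Subject Classification (2020): Primary 47J06, 47J20; Secondary 46B03, 47H05, 47H14.

Key words: Monotone operator, Hypomonotone operator, Variational inequality, Regularization method, Gårding inequality, Uniform Kadeč-Klee property.

## 1 Introduction

Let $X\neq\{0\}$ be a real reflexive Banach space, $\Omega\subseteq X$ a nonempty closed convex set, $A:X\to2^{X^*}$ a monotone operator and $f\in X^*$. We are concerned with the variational inequality

$$\langle Ax-f,y-x\rangle\ge0,\quad\forall y\in\Omega. \tag{1}$$

A point $x\in\Omega$ *solves* (1) if a single element of $Ax$ satisfies the inequality for all $y$. The solution set is denoted by $\mathcal S$.

We call an operator $A$ *regular* on a closed convex set $\Lambda$ if it has nonempty convex values on $\Lambda$ and is locally bounded and demiclosed there. The last two requirements mean that, if $x^n\to x$ in $\Lambda$ and $\zeta^n\in Ax^n$, then $\{\zeta^n\}$ is bounded and its weak subsequential limits belong to $Ax$. Continuous mappings are regular. So are maximal monotone operators on closed convex subsets of the interior of their domains. The operator in (1) is supposed to be regular on $\Omega$.

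When only approximations $A_k$, $f^k$, $\Omega_k$ of the data are known, the method of Tikhonov [19] and Browder [4] replaces (1) by

$$\langle(A_k+\alpha_kT)x-f^k,y-x\rangle\ge0,\quad\forall y\in\Omega_k. \tag{2}$$

Here $\alpha_k\to0^+$ and $T$ is a fixed monotone operator, usually the duality mapping $J$ (see [2]). Errors in the data need not preserve monotonicity. Alber, Butnariu and Ryazantseva [1] studied (2) with $T=J$ under the *strong hypomonotonicity* condition

$$\langle A_kx-A_ky,x-y\rangle\ge-h_k(\|x\|-\|y\|)^2, \tag{3}$$

which makes $A_k+\alpha_kJ$ monotone when $h_k<\alpha_k$. This condition is restrictive. It forces exact monotonicity on each sphere centered at the origin, and a linear operator satisfying it on $X$ is monotone. Our purpose is to find the exact amount of non-monotonicity which the method can tolerate.

A *gauge* is a continuous, concave, nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. An operator $A$ is *$(h,\varphi)$-hypomonotone on* $\Lambda$ if

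$$\langle\zeta-\eta,x-y\rangle\ge-h\|x-y\|\varphi(\|x-y\|),\quad\forall x,y\in\Lambda,\ \zeta\in Ax,\ \eta\in Ay. \tag{4}$$

For $\varphi(t)=t$ this is the hypomonotonicity of Rockafellar [17], and it is implied by (3). For general moduli see Rolewicz [18]. The basic example is a monotone operator plus an error $F:X\to X^*$ such that

$$\|Fx-Fy\|_*\le h\varphi(\|x-y\|),\quad\forall x,y\in X. \tag{5}$$

Our assumptions on the approximations are the following.

(**A1**) Each $\Omega_k$ is nonempty, closed and convex, and $A_k$ is regular on $\Omega_k$.

(**A2**) Each $A_k$ is $(h_k,\varphi)$-hypomonotone on $\Omega_k$, where $h_k\ge0$.

(**A3**) The positive numbers $\alpha_k$ tend to zero, and there are nonnegative numbers $\delta_k,\omega_k,\tau_k$ with

$$\lim_{k\to\infty}\frac{\delta_k+\omega_k+\tau_k+h_k}{\alpha_k}=0 \tag{6}$$

and with these properties:

(**A3-1**) $\|f-f^k\|_*\le\delta_k$;

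(**A3-2**) for all $y\in\Omega$ and $\eta\in Ay$, there are $y^k\in\Omega_k$ and $\eta^k\in A_ky^k$ with $\|y^k-y\|=O(\omega_k)$ and $\|\eta^k-\eta\|_*=O(\tau_k)$;

(**A3-3**) there is a constant $b$ such that $\operatorname{dist}(v,\Omega)\le b\,\omega_k(1+\|v\|^2)$ for all $k$ and all $v\in\Omega_k$.

Condition (**A3**) follows from its namesake in [1]. In (**A1**), local boundedness takes the place of the interiority condition used there.

The main difficulty is that (2) may now have no solution. We say that a monotone operator $T$ with $\operatorname{Dom}T=X$ is a *$\varphi$-regularizer* if there is a number $c>0$ such that (2) has a solution for all $\alpha_k>0$, all $f^k\in X^*$ and all $A_k,\Omega_k$ satisfying (**A1**) and (**A2**) with $h_k\le c\alpha_k$.

In Hilbert spaces, and more generally in 2-uniformly convex spaces, $J$ is strongly monotone [20] and so absorbs the defect in (4) when $\varphi(t)=t$. These are the usual settings of proximal methods without monotonicity or convexity (see [10], [11]). Another approach, due to Liskovets [15], is to relax the regularized inequality by a tolerance. If the inequality is to be solved exactly, the classical regularizing operators are insufficient. In $L^p[0,1]$ with $p>2$, neither $J$ nor any other subdifferential is a regularizer for any gauge (Proposition 5.1).

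To state our answer we use the uniform Kadeč-Klee modulus (cf. Huff [9] and Partington [16]),

$$\kappa_X(\varepsilon):=\inf\Big\{1-\|v\|:\ \|v^n\|\le1,\ v^n\rightharpoonup v,\ \liminf_{n\to\infty}\|v^n-v\|\ge\varepsilon\Big\}, \tag{7}$$

where $0<\varepsilon\le2$ and $\inf\varnothing:=1$. It is nondecreasing, with values in $[0,1]$. We put

$$\varphi_X(t):=\inf_{0<\varepsilon\le2}\Big\{\frac t{\varepsilon^2}+\frac{\kappa_X(\varepsilon)}\varepsilon\Big\},\quad t>0. \tag{8}$$

In every space,

$$t/4\le\varphi_X(t)\le t/4+1/2. \tag{9}$$

We prove that *a separable reflexive space has a $\varphi$-regularizer if and only if, after an equivalent renorming, there is a constant $K$ such that*

$$\varphi(t)\le K\varphi_X(t),\quad\forall t>0. \tag{10}$$

In that case the regularizer can be chosen so that, under (**A1**)-(**A3**), the method converges strongly whenever (1) is solvable (Theorems 3.1 and 4.1). This has three consequences (Theorem 5.1).

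First, by (9), ordinary hypomonotonicity suffices in every separable reflexive space. No smoothness, strict convexity or Kadeč-Klee property is needed. Second, no gauge of larger order at zero works in all these spaces. Third, for $0<\theta<1$, the gauge $t^\theta$ has a regularizer exactly when some equivalent norm has modulus (7) of power type $(1+\theta)/(1-\theta)$. In separable infinite dimensional Hilbert space the threshold is therefore $\theta=1/3$, whereas subdifferentials allow only $\theta=1$. Linear characterizations of renormings of this kind can be found in [12] and [6].

Unlike [1], we do not assert uniqueness of the regularized solutions: they form compact sets which shrink to a point. We also need separability, and Proposition 5.1 shows that it cannot be omitted.

The central estimate is the Gårding type inequality (14), a quantitative form of Browder's condition $(S)_+$ (see [21]). The construction behind it rests on the triangular summation matrix, whose skew part is a multiple of Gossez's operator [7]. Once solvability is known, our convergence proof follows the scheme of [1, Section 2]. The converse uses a theorem of Lin and Sternfeld [14].

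## 2 A Regularizing Operator

In this section and the next, $X$ is separable. Fix a sequence $\{e_j\}_{j\ge1}$ which is dense in the unit sphere of $X$. For $\xi\in X^*$ define

$$M_0(\xi):=1,\quad M_j(\xi):=\max\{M_{j-1}(\xi),\langle\xi,e_j\rangle\},\quad u_j(\xi):=M_j(\xi)-M_{j-1}(\xi). \tag{11}$$

The numbers $M_j(\xi)$ increase to $M(\xi):=\max\{1,\|\xi\|_*\}$. Thus $u_j(\xi)\ge0$ and $\sum_ju_j(\xi)=M(\xi)-1$. We define $R:X^*\to X$ and $B:X\to2^{X^*}$ by

$$R\xi:=\sum_{j=1}^\infty u_j(\xi)e_j,\qquad B:=R^{-1}. \tag{12}$$

**Theorem 2.1.** *Let $X$ be separable and reflexive.*

(i) *The operator $B$ is maximal monotone, strictly monotone and regular on $X$. If $\xi\in Bx$, then*

$$\|\xi\|_*\le1+2\|x\|\quad\text{and}\quad\langle\xi,x\rangle\ge\tfrac12\|x\|^2. \tag{13}$$

(ii) *If $x^n\rightharpoonup x$, $\|x^n-x\|\to t>0$ and $\xi^n\in Bx^n$, then*

$$\liminf_{n\to\infty}\langle\xi^n,x^n-x\rangle\ge\tfrac12\,t\,\varphi_X(t)\ge\tfrac18t^2. \tag{14}$$

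We prove the two parts in separate lemmas. Both use the relations

$$\langle\xi,e_j\rangle\le M_j(\xi),\qquad u_j(\xi)\langle\xi,e_j\rangle=u_j(\xi)M_j(\xi), \tag{15}$$

which are immediate from (11). Since $u_jM_j\ge\frac12(M_j^2-M_{j-1}^2)$, for every $N\ge0$ we have

$$\Big\|\sum_{j>N}u_j(\xi)e_j\Big\|\le M(\xi)-M_N(\xi),\qquad\Big\langle\xi,\sum_{j>N}u_j(\xi)e_j\Big\rangle\ge\frac{M(\xi)^2-M_N(\xi)^2}2. \tag{16}$$

**Lemma 2.1.** *The mapping $R$ is monotone, continuous and onto, and assertion* (i) *holds.*

**Proof.** Let $\xi,\eta\in X^*$ and $D_j:=M_j(\xi)-M_j(\eta)$, so that $D_0=0$. By (15),

$$u_j(\xi)\langle\xi-\eta,e_j\rangle\ge u_j(\xi)D_j,\qquad u_j(\eta)\langle\xi-\eta,e_j\rangle\le u_j(\eta)D_j.$$

Subtracting and summing over $j$ gives

$$\begin{aligned}\langle\xi-\eta,R\xi-R\eta\rangle&\ge\sum_j(D_j-D_{j-1})D_j\\&=\tfrac12\big(M(\xi)-M(\eta)\big)^2+\tfrac12\sum_j\big(u_j(\xi)-u_j(\eta)\big)^2.\end{aligned} \tag{17}$$

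The last expression is positive if $R\xi\ne R\eta$. Hence $R$ is monotone and $B$ is strictly monotone.

If $\xi^n\to\xi$, then $u_j(\xi^n)\to u_j(\xi)$ for each $j$, and $\sum_ju_j(\xi^n)\to\sum_ju_j(\xi)$. The terms are nonnegative, so $\sum_j|u_j(\xi^n)-u_j(\xi)|\to0$. Thus $R$ is continuous.

By (16) with $N=0$, the vector $x=R\xi$ satisfies

$$\|x\|\le M(\xi)-1,\qquad\tfrac12\big(M(\xi)^2-1\big)\le\langle\xi,x\rangle\le M(\xi)\|x\|.$$

These inequalities give (13) and show that $R$ is coercive. A continuous, coercive, monotone mapping of a reflexive space into its dual is maximal monotone and onto, by the Minty-Browder theorem [21]. So $B$ is maximal monotone with $\operatorname{Dom}B=X$, and is therefore regular on $X$. □

**Lemma 2.2.** *Assertion* (ii) *holds.*

**Proof.** By (13), $\{\xi^n\}$ is bounded. Passing to a subsequence, we may assume that the lower limit in (14) is a limit $\Delta$, that $\xi^n\rightharpoonup\xi$, and that $M(\xi^n)\to s+m$, where $s:=M(\xi)\ge1$ and $m\ge0$.

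Each $u_j$ is weakly continuous. Hence there are integers $N(n)\to\infty$ such that

$$\sum_{j\le N(n)}|u_j(\xi^n)-u_j(\xi)|\to0.$$

It follows that $M_{N(n)}(\xi^n)\to s$ and that $\sum_{j\le N(n)}u_j(\xi^n)e_j\to R\xi$ strongly. Put

$$w^n:=\sum_{j>N(n)}u_j(\xi^n)e_j,\qquad w:=x-R\xi.$$

Then $(x^n-x)-(w^n-w)\to0$ strongly, so $w^n\rightharpoonup w$ and $\|w^n-w\|\to t$. By (16),

$$\|w^n\|\le m_n:=M(\xi^n)-M_{N(n)}(\xi^n)\to m,\qquad\liminf_{n\to\infty}\langle\xi^n,w^n\rangle\ge sm+\tfrac12m^2.$$

Since $\|\xi\|_*\le s$, we obtain

$$\Delta=\lim_{n\to\infty}\langle\xi^n,w^n-w\rangle\ge sm+\tfrac12m^2-\langle\xi,w\rangle\ge\tfrac12m^2+s(m-\|w\|).$$

We have $\|w\|\le m$ and $0<t\le2m$. Set $\varepsilon:=t/m\in(0,2]$. For large $n$, the vectors $w^n/m_n$ lie in the unit ball. They converge weakly to $w/m$, and their distance from $w/m$ tends to $\varepsilon$. By (7), $m-\|w\|\ge m\kappa_X(\varepsilon)$. As $s\ge1$,

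$$\Delta\ge\tfrac12m^2+m\kappa_X(\varepsilon)=t\Big(\frac t{2\varepsilon^2}+\frac{\kappa_X(\varepsilon)}\varepsilon\Big)\ge\tfrac12\,t\,\varphi_X(t).$$

The second inequality in (14) follows from (9). □

## 3 Operator Regularization with Hypomonotone Data

We now apply the method (2) with $T=B$.

**Theorem 3.1.** *Let $X$ be separable and reflexive, let the gauge $\varphi$ satisfy* (10), *and assume* (**A1**) *and* (**A2**). *Let $\mathcal S_k$ be the solution set of* (2) *with $T=B$.*

(i) *If $\alpha_k>2Kh_k$, then $\mathcal S_k$ is nonempty and compact. In particular, $B$ is a $\varphi$-regularizer.*

(ii) *Suppose also that* (**A3**) *holds, and choose any $x^k\in\mathcal S_k$ for all large $k$. If $\mathcal S=\varnothing$, then $\|x^k\|\to\infty$. If $\mathcal S\ne\varnothing$, then $\{x^k\}$ converges strongly to the unique solution $\bar x\in\mathcal S$ of*

$$\langle B\bar x,y-\bar x\rangle\ge0,\quad\forall y\in\mathcal S. \tag{18}$$

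For $\varphi(t)=t$ one can always take $K=4$, and the requirement in (i) becomes $\alpha_k>8h_k$.

The proof occupies the next four lemmas. We write $\psi(t):=t\varphi(t)$. Part (i) is the following statement.

**Lemma 3.1.** *Let $C$ be regular and $(h,\varphi)$-hypomonotone on a nonempty closed convex set $\Lambda$. If $g\in X^*$ and $\alpha>2Kh$, then the solution set of*

$$\langle(C+\alpha B)x-g,y-x\rangle\ge0,\quad\forall y\in\Lambda, \tag{19}$$

*is nonempty and compact.*

**Proof.** Let $\{y^i\}_{i\ge0}$ be dense in $\Lambda$ and let $P_n:=\operatorname{conv}\{y^0,\dots,y^n\}$. Restricting the values of $C+\alpha B-g$ to the span of $P_n$ gives an upper semicontinuous mapping on $P_n$ with nonempty compact convex values. A variational inequality for such a mapping on a finite dimensional compact convex set has a solution [5]. So there are $x^n\in P_n$, $\zeta^n\in Cx^n$ and $\xi^n\in Bx^n$ with

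$$\langle\zeta^n+\alpha\xi^n-g,y-x^n\rangle\ge0,\quad\forall y\in P_n. \tag{20}$$

Choose $\eta^i\in Cy^i$. From (20) and (4), for $n\ge i$,

$$\alpha\langle\xi^n,x^n-y^i\rangle\le\langle g-\eta^i,x^n-y^i\rangle+h\psi(\|x^n-y^i\|). \tag{21}$$

Take $i=0$. By (13), the left side is at least $\frac\alpha2\|x^n\|^2-O(1+\|x^n\|)$. By (9) and (10), the right side is at most $\frac\alpha8\|x^n\|^2+O(1+\|x^n\|)$. Hence $\{x^n\}$ is bounded, and $L:=\sup_n\|\xi^n\|_*$ is finite.

Pass to a subsequence with $x^n\rightharpoonup x\in\Lambda$ and $\|x^n-x\|\to t$. For each $i$, (21) yields

$$\alpha\limsup_{n\to\infty}\langle\xi^n,x^n-x\rangle\le\big(\alpha L+\|g-\eta^i\|_*\big)\|x-y^i\|+h\psi(t+\|x-y^i\|).$$

Let $y^i$ run through a sequence converging to $x$. The corresponding $\eta^i$ are bounded, by regularity. Therefore

$$\alpha\limsup_{n\to\infty}\langle\xi^n,x^n-x\rangle\le h\psi(t).$$

If $t>0$, then (14) and (10) give $\frac\alpha2t\varphi_X(t)\le hKt\varphi_X(t)$, contrary to $\alpha>2Kh$. Thus $x^n\to x$.

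By regularity, along a further subsequence, $\zeta^n\rightharpoonup\zeta\in Cx$ and $\xi^n\rightharpoonup\xi\in Bx$. Passing to the limit in (20) with $y=y^i$ and using density, we see that $x$ solves (19).

The argument used only (20) and the inclusion $x^n\in\Lambda$. It therefore applies to any sequence of solutions of (19), which proves compactness. □

For part (ii) we need Minty's lemma in the following form.

**Lemma 3.2.** *If $x\in\Omega$ and $\langle\eta-f,y-x\rangle\ge0$ for all $y\in\Omega$ and $\eta\in Ay$, then $x\in\mathcal S$.*

**Proof.** Given $y\in\Omega$, apply the hypothesis at $x+(y-x)/n$ and let $n\to\infty$. Regularity gives $\zeta\in Ax$ with $\langle\zeta-f,y-x\rangle\ge0$. The set $Ax$ is convex and weakly compact. By the minimax theorem, $\zeta$ can be chosen independently of $y$. □

For the rest of the section assume (**A3**). By (6) and part (i), $x^k$ exists for all large $k$. Let $\xi^k\in Bx^k$ be the element with which $x^k$ satisfies (2).

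**Lemma 3.3.** *Every weak subsequential limit of $\{x^k\}$ belongs to $\mathcal S$. If $\mathcal S\ne\varnothing$, then $\{x^k\}$ is bounded and*

$$\limsup_{k\to\infty}\langle\xi^k,x^k-y\rangle\le0,\quad\forall y\in\mathcal S. \tag{22}$$

**Proof.** Fix $y\in\Omega$ and $\eta\in Ay$, and take $y^k,\eta^k$ from (**A3-2**). Testing (2) at $y^k$ and using (**A2**), we get

$$\alpha_k\langle\xi^k,x^k-y^k\rangle+\langle\eta^k-f^k,x^k-y^k\rangle\le h_k\psi(\|x^k-y^k\|).$$

By concavity, $\psi(t)\le\varphi(1)(t+t^2)$. By (13), replacing $y^k,\eta^k,f^k$ with $y,\eta,f$ changes the left side by $O(\delta_k+\omega_k+\tau_k)(1+\|x^k\|)$. In view of (6),

$$\alpha_k\langle\xi^k,x^k-y\rangle+\langle\eta-f,x^k-y\rangle\le o(\alpha_k)(1+\|x^k\|^2). \tag{23}$$

Suppose that a subsequence converges weakly to $x$. Then $x\in\Omega$ by (**A3-3**), and (23) gives $\langle\eta-f,x-y\rangle\le0$. Lemma 3.2 shows that $x\in\mathcal S$.

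Now let $y\in\mathcal S$, and let $\eta\in Ay$ be an element with which $y$ satisfies (1). Then

$$\langle\eta-f,x^k-y\rangle\ge-\|\eta-f\|_*\operatorname{dist}(x^k,\Omega).$$

From (23), (**A3-3**) and (6) we obtain

$$\langle\xi^k,x^k-y\rangle\le o(1)(1+\|x^k\|^2). \tag{24}$$

Together with (13), this implies that $\{x^k\}$ is bounded, and (22) follows. □

**Lemma 3.4.** *Assertion* (ii) *of Theorem 3.1 holds.*

**Proof.** If $\mathcal S=\varnothing$, then Lemma 3.3 and reflexivity exclude bounded subsequences.

Let $\mathcal S\ne\varnothing$. Any subsequence of $\{x^k\}$ has a further subsequence along which $x^k\rightharpoonup\bar x\in\mathcal S$, $\xi^k\rightharpoonup\bar\xi$ and $\|x^k-\bar x\|\to t$. Comparing (14) with (22) for $y=\bar x$, we find that $t=0$. Hence $\bar\xi\in B\bar x$, and (22) gives (18). Since $B$ is strictly monotone, (18) has at most one solution. So the whole sequence converges strongly to it. □

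**Remark.** The minimal norm solution can also be recovered. In (2), replace $\alpha_kT$ by $\alpha_kJ+\beta_kB$, where $2Kh_k<\beta_k=o(\alpha_k)$. Lemma 3.1, with $C=A_k+\alpha_kJ$, gives solutions $x^k$. The term containing $\beta_k$ is absorbed by the right side of (23), so (23) and (24) hold with $\xi^k\in Jx^k$. If $\mathcal S\neq\varnothing$, it follows that $\limsup_k\|x^k\|\le\inf_{y\in\mathcal S}\|y\|$. When $X$ is strictly convex and has the Kadeč-Klee property, $\{x^k\}$ therefore converges strongly to the minimal norm solution.

## 4 A Converse Theorem

We show that, up to renorming, no monotone operator does better than $B$. Separability is not needed here, and only single valued perturbations on bounded sets are used.

**Theorem 4.1.** *Let $X$ be reflexive, let $\varphi$ be a gauge and let $T:X\to2^{X^*}$ be monotone, with $\operatorname{Int}(\operatorname{Dom}T)\ne\varnothing$. Suppose that, for some $h>0$, the variational inequality*

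$$\langle(F+T)x,y-x\rangle\ge0,\quad\forall y\in\Lambda, \tag{25}$$

*has a solution for every $F$ satisfying* (5) *and every nonempty bounded closed convex set $\Lambda\subseteq\operatorname{Int}(\operatorname{Dom}T)$. Then $X$ has an equivalent norm for which* (10) *holds.*

A monotone operator is locally bounded in the interior of its domain [21]. After a translation, and after multiplying $T$ and $h$ by the same positive number, we may assume the following normalization. For some $\rho\in(0,1]$, the ball $D:=\{x:\|x\|\le\rho\}$ lies in $\operatorname{Int}(\operatorname{Dom}T)$, and all values of $T$ on $D$ have norm at most $1$.

The proof has three steps. We construct test perturbations, deduce from them a Gårding inequality for $T$, and use that inequality to build the norm.

**Lemma 4.1.** *There is an absolute constant $c_0>0$ with the following property. If $u^n\rightharpoonup0$ and $\|u^n\|\ge d>0$, then there are a nonempty closed convex set $Q\subseteq\overline{\operatorname{conv}}\{u^n\}$ and a mapping $F$ satisfying* (5) *with $h=1$ such that, for every $w\in Q$, some $w'\in Q$ satisfies*

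$$\langle Fw,w-w'\rangle\ge c_0\,d\,\varphi(d).$$

**Proof.** Consider the set

$$\Sigma:=\Big\{\lambda\in\ell^\infty:\lambda_n\ge0,\ \sum_n\lambda_n\le1\Big\}$$

with the supremum metric. Lin and Sternfeld [14] proved that a convex subset of a normed space which is not totally bounded has a Lipschitz self-mapping $U$ with $\inf_\lambda\|\lambda-U\lambda\|>0$. Fix such a mapping of $\Sigma$, and $\gamma>0$ with $\|\lambda-U\lambda\|_\infty\ge2\gamma$ on $\Sigma$.

For $\lambda\in\ell^\infty$, let $\vartheta(\lambda)$ be the least $\vartheta\ge0$ with $\sum_n(\lambda_n-\vartheta)_+\le1$. This function is 1-Lipschitz. Thus $(P\lambda)_n:=(\lambda_n-\vartheta(\lambda))_+$ defines a Lipschitz retraction of $\ell^\infty$ onto $\Sigma$. Put

$$\nu(\lambda):=P\lambda-UP\lambda,\qquad G_n(\lambda):=\operatorname{sign}(\nu_n(\lambda))\,(|\nu_n(\lambda)|-\gamma)_+.$$

Since $\|\nu(\lambda)\|_1\le2$, the sequence $G(\lambda)$ has $\ell^1$-norm at most $2$ and at most $2/\gamma$ nonzero terms. Hence, for an absolute constant $L$,

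$$\|G(\lambda)-G(\mu)\|_1\le L\min\{1,\|\lambda-\mu\|_\infty\}. \tag{26}$$

All products $G_n(\lambda)\nu_n(\lambda)$ are nonnegative, and $|\nu_n(\lambda)|\ge2\gamma$ for some $n$. Therefore

$$\sum_nG_n(\lambda)(\lambda-U\lambda)_n\ge2\gamma^2,\quad\forall\lambda\in\Sigma. \tag{27}$$

The normalized weakly null sequence $u^n/\|u^n\|$ has a basic subsequence $\{g_n\}$ with basis constant at most $2$ (see [3, Section 1.5]). Its biorthogonal functionals extend to $g_n^*\in X^*$ with $\|g_n^*\|_*\le4$. Define $Vx:=(\langle g_n^*,x\rangle/d)_n\in\ell^\infty$ and

$$Q:=\Big\{d\sum_n\lambda_ng_n:\lambda\in\Sigma\Big\},\qquad Fx:=\frac{\varphi(d)}{16L}\sum_nG_n(Vx)g_n^*.$$

As $g_n\rightharpoonup0$, the mapping $\lambda\mapsto\sum_n\lambda_ng_n$ is weak\*-to-weak continuous on $\ell^1$. So $Q$ is convex and weakly compact. The set $\overline{\operatorname{conv}}\{u^n\}$ contains $0$, hence every $dg_n$, and hence $Q$.

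By (26), and because $\varphi$ is concave and nondecreasing,

$$\|Fx-Fy\|_*\le\varphi(d)\min\{1,\|x-y\|/d\}\le\varphi(\|x-y\|).$$

Finally, for $w=d\sum_n\lambda_ng_n\in Q$ take $w':=d\sum_n(U\lambda)_ng_n$. Since $Vw=\lambda$, (27) gives the assertion with $c_0=\gamma^2/(8L)$. □

Put $c_1:=hc_0$.

**Lemma 4.2.** *If $x^n\in D$, $x^n\rightharpoonup x$, $\|x^n-x\|\ge d>0$ and $\zeta^n\in Tx^n$, then*

$$\liminf_{n\to\infty}\langle\zeta^n,x^n-x\rangle\ge c_1\,d\,\varphi(d). \tag{28}$$

**Proof.** Put $u^n:=x^n-x$ and let $\beta$ be the lower limit in (28). Since $x\in D$ and $T$ is monotone, $\beta\ge0$. Fix $\sigma>0$. We can pass to a subsequence such that

$$|\langle\zeta^n,u^n\rangle-\beta|\le\sigma,\qquad|\langle\zeta^n,u^i\rangle|\le\sigma\quad(i\ne n).$$

To get the second property, first arrange that $\zeta^n\rightharpoonup\bar\zeta$ and $|\langle\bar\zeta,u^i\rangle|\le\sigma/2$ for all $i$. Then select the indices one at a time, using $\zeta^n\rightharpoonup\bar\zeta$ and $u^n\rightharpoonup0$.

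Let $W:=\overline{\operatorname{conv}}\{u^n\}$. Then $x+W\subseteq D$, and $\langle\zeta^n,w\rangle\ge-\sigma$ for all $w\in W$. For $w\in W$ and $\zeta\in T(x+w)$, monotonicity gives

$$\langle\zeta,u^n-w\rangle\le\langle\zeta^n,u^n-w\rangle\le\beta+2\sigma.$$

Consequently $\langle\zeta,w'-w\rangle\le\beta+2\sigma$ for all $w'\in W$.

Take $Q\subseteq W$ and $F$ from Lemma 4.1. By hypothesis, (25) with the perturbation $hF(\cdot-x)$ and with $\Lambda=x+Q$ has a solution $x+w$. Let $\zeta\in T(x+w)$ be the associated element. For the point $w'$ given by Lemma 4.1,

$$0\le\langle hFw+\zeta,w'-w\rangle\le-c_1d\varphi(d)+\beta+2\sigma.$$

Since $\sigma$ is arbitrary, (28) follows. □

Now define

$$|v|:=\sup\Big\{\Big(1-\frac{\|x\|}\rho\Big)\big(|\langle\xi,v\rangle|+\|v\|\big):\ x\in D,\ \xi\in Tx\Big\}. \tag{29}$$

This is a supremum of seminorms, and $\|v\|\le|v|\le2\|v\|$. So it is an equivalent norm. Let $Y:=(X,|\cdot|)$.

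**Lemma 4.3.** *There is a constant $K$ such that*

$$\varepsilon\varphi(m\varepsilon)\le K\big(m+\kappa_Y(\varepsilon)\big),\quad\forall m>0,\ \varepsilon\in(0,2]. \tag{30}$$

**Proof.** If $\delta\ge0$ and $m+\delta\ge1/4$, then concavity gives

$$\varepsilon\varphi(m\varepsilon)\le2\varphi(2)(1+m)\le10\varphi(2)(m+\delta). \tag{31}$$

In particular, this settles the case in which the set in (7) is empty.

Let $|v^n|\le1$, $v^n\rightharpoonup v$ and $\liminf_n|v^n-v|\ge\varepsilon$, and put $\delta:=1-|v|$. It suffices to bound $\varepsilon\varphi(m\varepsilon)$ by a fixed multiple of $m+\delta$. By (31), we may assume that $m+\delta<1/4$. We may also assume that $u^n:=v^n-v$ satisfies $\|u^n\|\ge\varepsilon/3$ for all $n$.

Changing the signs of $v$ and of all $v^n$ if necessary, choose $x\in D$ and $\xi\in Tx$ such that

$$\lambda\big(\langle\xi,v\rangle+\|v\|\big)\ge|v|-m,\quad\text{where }\lambda:=1-\|x\|/\rho. \tag{32}$$

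The left side is at most $2\lambda|v|$, and the right side is at least $|v|/2>0$. Thus $\lambda\ge1/4>m$. Put

$$z^n:=x+\rho m\big(v+\tfrac12u^n\big).$$

Since $\|v+\frac12u^n\|=\frac12\|v+v^n\|\le1$, we have $1-\|z^n\|/\rho\ge\lambda-m>0$. So $z^n\in D$. Choose $\zeta^n\in Tz^n$.

Monotonicity at $z^n$ and $x$ gives

$$\liminf_{n\to\infty}\langle\zeta^n,v+\tfrac12u^n\rangle\ge\langle\xi,v\rangle.$$

Lemma 4.2, applied to $z^n\rightharpoonup x+\rho mv$ with $d=\rho m\varepsilon/6$, gives

$$\liminf_{n\to\infty}\langle\zeta^n,\tfrac12u^n\rangle\ge\frac{c_1\varepsilon}6\varphi(d)\ge\frac{c_1\rho}{36}\,\varepsilon\varphi(m\varepsilon).$$

Adding these inequalities, we obtain

$$\liminf_{n\to\infty}\langle\zeta^n,v^n\rangle\ge\langle\xi,v\rangle+\frac{c_1\rho}{36}\,\varepsilon\varphi(m\varepsilon). \tag{33}$$

On the other hand, by (29),

$$1\ge|v^n|\ge(\lambda-m)\big(|\langle\zeta^n,v^n\rangle|+\|v^n\|\big)\ge\lambda\big(\langle\zeta^n,v^n\rangle+\|v^n\|\big)-2m.$$

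Take the lower limit and use (32), (33) and the weak lower semicontinuity of the norm. The result is

$$1\ge1-\delta-3m+\frac{c_1\rho}{144}\,\varepsilon\varphi(m\varepsilon).$$

Hence (30) holds with $K:=\max\{10\varphi(2),432/(c_1\rho)\}$. □

The substitution $m=t/\varepsilon$ shows that (30) is equivalent to $\varphi\le K\varphi_Y$. This completes the proof of Theorem 4.1.

## 5 Critical Exponents

Combining the preceding sections, we obtain the characterization announced in the Introduction.

**Theorem 5.1.** *Let $X$ be a separable reflexive Banach space, let $\varphi$ be a gauge and let $0<\theta<1$.*

(i) *The space $X$ has a $\varphi$-regularizer if and only if* (10) *holds for some equivalent norm.*

(ii) *It has a $t^\theta$-regularizer if and only if, for some equivalent renorming $Y$ and some $c>0$,*

$$\kappa_Y(\varepsilon)\ge c\,\varepsilon^q,\quad\forall\varepsilon\in(0,2],\qquad\text{where }q:=\frac{1+\theta}{1-\theta}. \tag{34}$$

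(iii) *Let $1<p<\infty$. The space $\ell^p$ has a $t^\theta$-regularizer if and only if $\theta\ge\frac{p-1}{p+1}$. The space $L^p[0,1]$ has one if and only if $\theta\ge\max\{\frac13,\frac{p-1}{p+1}\}$.*

(iv) *A $\varphi$-regularizer exists in every separable reflexive space if and only if $\varphi(t)/t$ is bounded on $(0,\infty)$.*

The proof uses a standard estimate, which we include for completeness. Multiplying a norm by a constant does not change its modulus (7).

**Lemma 5.1.** *Suppose that $X$ contains $\ell^p$ isometrically, $1<p<\infty$, and that $Y=(X,|\cdot|)$, where $a\|x\|\le|x|\le\|x\|$ and $a>0$. Then*

$$\kappa_Y\big(a(2n)^{-1/p}\big)\le n^{-1}\log(2/a),\quad\forall n\ge1. \tag{35}$$

**Proof.** Let $\{g_i\}$ be the unit vector basis of $\ell^p$, let $d:=(2n)^{-1/p}$ and let $\kappa:=\kappa_Y(ad)$. Let $\beta_j$ be the supremum of $|v|$ over all sums $v$ of $j$ distinct vectors $dg_i$. Then $\beta_j\le1$ for $j\le2n$, and $\beta_n\ge a/2$.

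For such a sum $v$ with $j<2n$ terms, apply (7) to $(v+dg_i)/\beta_{j+1}$ as $i\to\infty$. This gives $\beta_j\le(1-\kappa)\beta_{j+1}$. Hence $a/2\le(1-\kappa)^n\le e^{-n\kappa}$. □

**Proof of Theorem 5.1.** (i) Since $\varphi(\lambda t)\le\lambda\varphi(t)$ for $\lambda\ge1$, an equivalent renorming changes $h$ in (4) only by a constant factor. So the notion of a $\varphi$-regularizer does not depend on the choice of an equivalent norm. A mapping satisfying (5) is regular and $(h,\varphi)$-hypomonotone. The assertion now follows from Theorems 3.1 and 4.1.

(ii) We use (10) in the form (30), whose left side is now $(\varepsilon^q)^{1-\theta}m^\theta$. By Young's inequality this is at most $\varepsilon^q+m$, so (34) implies (30). Conversely, take $m=(2K)^{-1/(1-\theta)}\varepsilon^q$ in (30). The left side equals $2Km$, and we get $\kappa_Y(\varepsilon)\ge m$.

(iii) In $\ell^p$, weak convergence $v^n\rightharpoonup v$ implies $\|v^n\|^p-\|v^n-v\|^p\to\|v\|^p$. Hence $\kappa_{\ell^p}(\varepsilon)\ge\min\{1,\varepsilon^p/p\}$, and (34) holds when $q\ge p$. By (35), no equivalent norm satisfies (34) with $q<p$.

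For $X=L^p[0,1]$ put $r:=\max\{2,p\}$. The modulus of convexity satisfies $\delta_X(\varepsilon)\ge c\varepsilon^r$ (see [8]). Applying it to the midpoints $(v^n+v)/2\rightharpoonup v$ gives $\kappa_X(\varepsilon)\ge\delta_X(\varepsilon/2)$. Thus (34) holds when $q\ge r$. The space contains both $\ell^p$ and $\ell^2$ isometrically, so (35) shows that $q\ge r$ is necessary. It remains to note that, for any $r>1$, the inequality $q\ge r$ means $\theta\ge(r-1)/(r+1)$.

(iv) If $\varphi(t)/t$ is bounded, then (9) gives (10). Otherwise, concavity implies $\varphi(t)/t\to\infty$ as $t\to0^+$. Taking $m$ small in (30), we then see that a renorming satisfying (10) has $\kappa_Y(\varepsilon)>0$ for every $\varepsilon$.

Consider the $\ell^2$-sum of the spaces $\ell^2,\ell^3,\ell^4,\dots$ (cf. [9]), which is separable and reflexive. For any equivalent norm, (35) holds for all $n$ and all integers $p\ge2$, with the same $a$. Choosing $p$ so large that $(2n)^{-1/p}\ge1/2$ and letting $n\to\infty$, we get $\kappa_Y(a/2)=0$. By (i), this space has no $\varphi$-regularizer. □

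In a separable Hilbert space, $\kappa_X(\varepsilon)\ge\varepsilon^2/4$, and so $\varphi_X(t)\ge\frac34t^{1/3}$. By Lemma 3.1, the operator $F+B$ is therefore onto whenever $F$ is Hölder continuous of order $1/3$ with constant less than $3/8$.

Our last result shows that the positive results above require both a non-potential regularizer and a restriction on the size of the space.

**Proposition 5.1.** *Let $X$, $T$ and $\varphi$ satisfy the hypotheses of Theorem 4.1. Suppose that $X$ contains $\ell^p(\Gamma)$ isometrically, where $1<p<\infty$ and $\Gamma$ is infinite. If $T$ is the subdifferential of a lower semicontinuous convex function, or if $\Gamma$ has cardinality at least $\aleph_\omega$, then $\varphi(t)=O(t^{p-1})$ as $t\to0^+$. In particular, $p\le2$.*

**Proof.** Normalize $T$ as in Section 4. Let $\{g_\gamma\}$ be the unit vector basis of $\ell^p(\Gamma)$. Fix $N\ge2$ and put $d:=\rho N^{-1/p}$. For each set $S\subseteq\Gamma$ with at most $N$ elements, put $x_S:=d\sum_{\gamma\in S}g_\gamma\in D$ and choose $\zeta_S\in Tx_S$. We claim that

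$$Nc_1d\varphi(d)\le5\rho. \tag{36}$$

*Case 1:* $T=\partial\Phi$. Let $S$ have fewer than $N$ elements. Take distinct $\gamma_n\notin S$, put $z^n:=x_S+\frac d2g_{\gamma_n}$ and choose $\zeta^n\in Tz^n$. Then

$$\Phi(x_{S\cup\{\gamma_n\}})\ge\Phi(z^n)+\langle\zeta^n,z^n-x_S\rangle.$$

By weak lower semicontinuity and Lemma 4.2, the lower limit of the right side is at least $\Phi(x_S)+c_1d\varphi(d)/4$. So one can adjoin an element to $S$ and increase $\Phi(x_S)$ by at least $c_1d\varphi(d)/5$. Do this $N$ times, starting from the empty set. Since $\Phi(x_S)-\Phi(0)\le\langle\zeta_S,x_S\rangle\le\rho$, we obtain (36).

*Case 2:* $\Gamma$ has cardinality at least $\aleph_\omega$. For each $S$ with $N-1$ elements, the set

$$E(S):=\big\{\gamma\notin S:\ \langle\zeta_{S\cup\{\gamma\}},g_\gamma\rangle<\tfrac12c_1\varphi(d)\big\}$$

is finite, by Lemma 4.2. We use Kuratowski's free set theorem [13]: if $\Gamma$ has cardinality at least $\aleph_{N-1}$ and $E$ assigns a finite subset of $\Gamma$ to each $(N-1)$-element subset, then some $N$-element set $S$ satisfies $\gamma\notin E(S\setminus\{\gamma\})$ for all $\gamma\in S$. For this set,

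$$\rho\ge\langle\zeta_S,x_S\rangle\ge\tfrac12Nc_1d\varphi(d),$$

and (36) holds again.

Since $N=(\rho/d)^p$, (36) gives $\varphi(d)=O(d^{p-1})$ along the sequence $d=\rho N^{-1/p}$. As $\varphi$ is nondecreasing, the estimate extends to all small $t$. Finally, $\varphi(t)\ge\varphi(1)t$ for $t\le1$, and this forces $p\le2$. □
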